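\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\hfill$\Box$\bigskip}

\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\minlob}{\textsc{Min-VB-Y-PLP-WIW}}
\newcommand{\maxlob}{\textsc{Max-VB-Y-PLP-WIW}}
\newcommand{\psmc}{\textsc{Partial Set Multi-Cover}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{The Inapproximability of Voter Bribery\\ with Issue Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the probabilistic lobbying model of Binkele-Raible et al., The Lobby
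pays some of $m$ voters in order to influence their votes on $n$ issues.
These authors asked whether the minimum budget for voter bribery can be
approximated within a logarithmic factor when issues have weights and
only a prescribed total weight must be won. We show that this is
impossible unless $\p=\np$: the problem is $\np$-hard to approximate
within $2^{c\sqrt{\log(mn)}}$ for some constant $c>0$, even if the
prescribed weight may be missed by the same factor. The bound also
holds for partial set multi-cover with unit costs, where
superlogarithmic lower bounds had, to our knowledge, required stronger
assumptions. For the problem of maximizing the weight won within a given
budget, we prove $\np$-hardness of approximation within
$(m+n)^{1-\varepsilon}$ for every $\varepsilon>0$. The exponent is
optimal, since the factor $n$ is easy to achieve. Both lower bounds
hold under strict and under average majority, already for deterministic
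voters and unit weights. The first uses two different prices, and the
second uses only one.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Informal Description of the Problems}

A lobbyist can rarely afford to win every vote. It has to decide which
parts of its agenda to pursue, and also whom to pay. These decisions
depend on each other, because one donation may affect many issues while
one issue may require many donations.

Binkele-Raible et al.~\cite{BEFGMR} model this situation by
\emph{probabilistic lobbying with issue weighting}. Each voter supports
each issue with some probability, and an actor called The Lobby can
raise these probabilities at known prices. Under \emph{microbribery},
every payment concerns one voter and one issue. Under \emph{voter
bribery}, a payment to a voter is split evenly over all issues. Every
issue has a weight, which leads to two optimization problems:
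\begin{enumerate}
\item \emph{budget minimization}, where issues of a prescribed total
weight are to be won as cheaply as possible, and
\item \emph{weight maximization}, where as much weight as possible is to
be won with a prescribed budget.
\end{enumerate}

For microbribery, both problems have polynomial-time approximation
schemes \cite[Section~6.2]{BEFGMR}. For voter bribery, that paper
presents logarithmic-factor approximations of the budget when
\emph{all} issues must be won, together with logarithmic lower bounds.
Its conclusions ask whether a logarithmic factor is also possible with
issue weights. Its Section~6.2 proposes studying weight maximization
for bribery methods other than microbribery. We answer both questions,
assuming only $\p\neq\np$.

\subsection{Organization and Overview of Results}

Section~\ref{sec:model} defines the problems, and
Section~\ref{sec:notions} states the known results that we use.

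Section~\ref{sec:min} contains the main result: budget minimization for
voter bribery is $\np$-hard to approximate within
$2^{c\sqrt{\log(mn)}}$. This factor exceeds every power of $\log(mn)$.
The cover numbers in which the ratios of~\cite{BEFGMR} are expressed
are at most $mn$ on our instances, so polylogarithmic factors in these
numbers are excluded as well. The same reduction shows that weight
maximization remains hard within a polynomial factor when the budget may
be exceeded by any fixed constant factor. Our instances have two
different prices. If their prices were all equal, a logarithmic factor
would be achievable (Proposition~\ref{prop:unit}).

Section~\ref{sec:max} treats weight maximization with a strict budget.
Winning just the heaviest affordable issue approximates the optimum
within a factor of~$n$, and we show that the exponent of this ratio
cannot be improved unless $\p=\np$. Table~\ref{tab:results} summarizes
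the lower bounds.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l||c|c||c|}
\hline
Problem & $\np$-hard within & Distinct prices & Theorem\\
\hline\hline
Minimize the budget & $2^{c\sqrt{\log(mn)}}$, some $c>0$ & 2 & \ref{thm:min}\\
\hline
Maximize the weight, overspending & $(mn)^{\varepsilon}$, & 2 & \ref{thm:over}\\
by a constant factor $g$ & some $\varepsilon=\varepsilon(g)>0$ & & \\
\hline
Maximize the weight & $(m+n)^{1-\varepsilon}$, all $\varepsilon>0$ & 1 & \ref{thm:max}\\
\hline
\end{tabular}
\caption{Lower bounds for voter bribery with issue weighting, under
either evaluation criterion, for $m$ voters and $n$ issues}
\label{tab:results}
\end{table}

\subsection{Related Work}

The computational study of lobbying in multiple referenda began with
Christian et al.~\cite{CFRS}. Erd\'elyi et al.~\cite{EHRS} gave a
logarithmic approximation for deterministic voters with prices.
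Bredereck et al.~\cite{BCHKNSW} introduced \textsc{Partial Lobbying},
where only a given number of issues must be won, and studied its
parameterized complexity. The instances of Section~\ref{sec:max} are
instances of its maximization version.

The closest earlier lower bound concerns \psmc, which is a special case
of budget minimization (see Lemma~\ref{lem:pad}). Ran, Shi, and
Zhang~\cite{RSZ} reduced \textsc{Densest $k$-Subgraph} to this problem.
By Manurangsi's theorem~\cite{Man}, this excludes a factor of
$n^{1/(\log\log n)^{C}}$, for some constant $C$, under the Exponential
Time Hypothesis; see also~\cite{SRZWTD}. A negative answer to the first
question under that hypothesis is therefore implicit in their work.
Their factor is larger than ours, but their route is not known to give
superlogarithmic $\np$-hardness. For \textsc{Densest $k$-Subgraph},
even $\np$-hardness within some small constant factor has been announced
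only recently; see~\cite{Ras} and the references there. As far as we
know, the best lower bound for budget minimization under $\p\neq\np$ was
the logarithmic one inherited from \textsc{Set Cover}~\cite{DSt}.

Weight maximization contains \textsc{Maximum Coverage}~\cite{Fei} and
\textsc{Densest $k$-Subgraph} (see, e.g.,~\cite{AMPR}). It also contains
\textsc{Densest $k$-Subhypergraph}, which is hard within some polynomial
factor under a cryptographic assumption~\cite{App}. Strong lower bounds
are known for related problems with more layers of threshold decisions,
such as influence maximization over several rounds~\cite{KKT} and
minimum satisfying assignments of monotone formulas of depth
three~\cite{DSa}. Lobbying has only two layers: one threshold for each
issue, and one for the total weight.

Several ingredients of our proofs are standard. Amplifying a gap along
expander walks follows Alon et al.~\cite{AFWZ}, and bundling constraints
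by an expander to defeat strategies that concentrate on a small set is
in the spirit of Moshkovitz's fortification~\cite{Mos}. In
Section~\ref{sec:max} we use graph powers, an encoding of independent
sets by signed linear inequalities as in the work of Amaldi and
Kann~\cite{AK}, and the orthogonality argument behind Lindsey's lemma.

\section{The Lobbying Model}
\label{sec:model}

\subsection{Voter Bribery and Evaluation Criteria}

We recall the model of~\cite{BEFGMR}. There are $m$ voters and $n$
issues, and The Lobby wants the outcome ``yes'' on each issue. Voter
$i$ votes ``yes'' on issue $j$ with probability $p_{i,j}$. All
probabilities are multiples of $1/(k+1)$, where $k$ is the
\emph{discretization level}. A table lists, for each multiple
$p\geq p_{i,j}$ up to~$1$, the integer price $c_{i,j}(p)$ of raising
$p_{i,j}$ to~$p$. Prices are nondecreasing in $p$ and vanish exactly at
$p=p_{i,j}$.

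A \emph{voter bribery} (VB) gives each voter $i$ an amount $nx_i$, where
$x_i$ is a nonnegative integer. Each $p_{i,j}$ then rises to the largest
level whose price is at most~$x_i$. The \emph{cost} of the bribery is
$n\sum_i x_i$.

Fix a threshold $t$. Under \emph{strict majority} (SM), issue $j$ is won
if more than $m/2$ voters have $p_{i,j}>t$. Under \emph{average
majority} (AM), it is won if $\frac1m\sum_i p_{i,j}>t$.

\subsection{Optimization Problems with Issue Weighting}

For $\textsc{Y}\in\{\textsc{SM},\textsc{AM}\}$ we consider the following
two problems.

\begin{description}
\item[Name:] \minlob.
\item[Given:] Probabilities, prices, a threshold, positive integer issue
weights, and an objective $O$.
\item[Task:] Find a cheapest voter bribery that wins, under criterion
\textsc{Y}, issues of total weight at least $O$.
\end{description}

\begin{description}
\item[Name:] \maxlob.
\item[Given:] Probabilities, prices, a threshold, positive integer issue
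weights, and a budget $B$.
\item[Task:] Find a voter bribery of cost at most $B$ that maximizes the
total weight of the issues won under criterion \textsc{Y}.
\end{description}

Our lower bounds need only a small part of the model.

\begin{definition}
An instance is \emph{plain} if $k=0$, $t=1/2$, all weights are~$1$, and
each voter $i$ has a single \emph{price} $c_i$, meaning that
$c_{i,j}(1)=c_i$ whenever $p_{i,j}=0$.
\end{definition}

On a plain instance, the two criteria coincide. A payment of less than
$nc_i$ to voter $i$ has no effect, and a payment of $nc_i$ turns all of
this voter's votes into ``yes.'' We can thus identify a bribery with a
set $S$ of voters, of cost $n\sum_{i\in S}c_i$. If $N_j$ is the set of
voters who initially vote ``no'' on issue $j$, then
\begin{equation}
\label{eq:win}
S\text{ wins issue }j
\quad\Longleftrightarrow\quad
|S\cap N_j|>|N_j|-m/2.
\end{equation}

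\section{Complexity-Theoretic Tools}
\label{sec:notions}

Logarithms are to base two, and approximation factors are at least one.

A \emph{$q$-CSP} $\Psi$ consists of variables over a finite alphabet
$\Sigma$ and a list of constraints, possibly with repetitions. A
constraint involves at most $q$ variables and lists the assignments to
them that it \emph{accepts}. The value $\val(\Psi)$ is the largest
fraction of constraints that one assignment to all variables satisfies.

The next theorem is due to Dinur et al.~\cite{DFKRS}. It is the case
$\varepsilon=1/2$ of the statement in \cite[Theorem~1.5]{DHK}, with one
constraint for each random string of the verifier.

\begin{theorem}[\cite{DFKRS}]
\label{thm:dfkrs}
There are positive integers $q,a$ and a polynomial-time algorithm that
maps a 3-CNF formula of size $\nu$ to a $q$-CSP $\Psi$ with
$|\Sigma|\leq 2^{a\sqrt{\log\nu}}$ such that $\val(\Psi)=1$ if the
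formula is satisfiable, and $\val(\Psi)\leq 2^{-\sqrt{\log\nu}}$
otherwise.
\end{theorem}

\begin{theorem}[\cite{ALMSS,Raz}]
\label{thm:raz}
For every $\delta>0$ there is an alphabet $\Sigma$ such that it is
$\np$-hard to distinguish $2$-CSPs over $\Sigma$ of value $1$ from those
of value at most $\delta$.
\end{theorem}

We always assume that every variable occurs in a constraint and that
every constraint accepts some assignment. The latter is no restriction
in either theorem. A constraint that accepts nothing identifies a
no-instance. If $\delta$ is the required bound on the value, such an
instance can be replaced by one with a single variable and
$\lceil1/\delta\rceil$ constraints that prescribe different symbols
for it.

Let $\alpha(G)$ be the size of a largest independent set of a graph $G$.

\begin{theorem}[\cite{Has,Zuc}]
\label{thm:is}
For every $0<\eta<1/2$ it is $\np$-hard to distinguish graphs $G$ on
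$\nu$ vertices with $\alpha(G)\geq\nu^{1-\eta}$ from those with
$\alpha(G)\leq\nu^{\eta}$.
\end{theorem}

For a regular undirected multigraph $H$, let $\lambda(H)$ be the norm of
its transition matrix on the vectors orthogonal to the all-ones vector.
For every $M$, the Margulis--Gabber--Galil graph on
$\mathbb{Z}_M\times\mathbb{Z}_M$ is explicit, is $8$-regular, and has
$\lambda\leq5\sqrt2/8$; see \cite[Theorem~8.2]{HLW}. Since
$(5\sqrt2/8)^6<1/2$, its $6e$-th power has
\begin{equation}
\label{eq:expander}
\text{degree }2^{18e}\qquad\text{and}\qquad\lambda\leq2^{-e}
\end{equation}
for each positive integer $e$. We use the following standard bound.

\begin{lemma}
\label{lem:walk}
Let $F$ be a set containing a fraction $\mu$ of the vertices of $H$. A
random walk with a uniform starting vertex lies in $F$ at each of $p\geq1$
prescribed distinct times with probability at most $(\mu+\lambda(H))^p$.
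\end{lemma}

\begin{proofs}
Let $A$ be the transition matrix, $J$ the orthogonal projection onto the
constant vectors, and $\Pi$ the coordinate projection onto $F$. For
$e\geq1$ we have $\|A^e-J\|\leq\lambda(H)$. As $\|\Pi J\Pi\|=\mu$, this
gives $\|\Pi A^e\Pi\|\leq\mu+\lambda(H)$. If $e_1,\dots,e_{p-1}$ are the
gaps between the prescribed times, the probability equals
\[
\frac{1}{|V(H)|}\,\mathbf{1}_F^{\top}
(\Pi A^{e_1}\Pi)\cdots(\Pi A^{e_{p-1}}\Pi)\,\mathbf{1}_F ,
\]
which is at most $\mu(\mu+\lambda(H))^{p-1}$.
\end{proofs}

\section{Minimizing the Budget}
\label{sec:min}

\subsection{An Auxiliary Problem}

It is convenient to let every issue have its own quota. A \emph{demand
system} consists of a set of voters and a set of issues. Each issue $j$
has a set $E_j$ of \emph{eligible} voters and an integer \emph{demand}
$d_j$ with $1\leq d_j\leq|E_j|$. A set $S$ of voters \emph{wins} $j$ if
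$|S\cap E_j|\geq d_j$. Reading voters as sets and issues as elements
gives the following covering problem with unit costs.

\begin{description}
\item[Name:] \psmc.
\item[Given:] A demand system and an integer $O$.
\item[Task:] Find a smallest set of voters that wins at least $O$ issues.
\end{description}

\begin{lemma}
\label{lem:pad}
Given a demand system with $m_0$ voters and $n$ issues, and a positive
integer $z$, one can construct in polynomial time a plain instance with
the same issues, $2m_0+1$ voters, and prices $1$ and $z+1$, with the
following property. For every $z'\leq z$, the briberies of cost at most
$nz'$ are exactly the sets of at most $z'$ original voters, and each of
them wins the same issues as in the demand system.
\end{lemma}

\begin{proofs}
An original voter has price $1$ and votes ``no'' on $j$ exactly when it
belongs to $E_j$. Add $m_0+1$ voters of price $z+1$, and let exactly
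$|E_j|-d_j+1$ of them vote ``yes'' on $j$. No added voter can be bribed
at cost at most $nz$. Issue $j$ initially has $m_0+1-d_j$ ``yes'' votes
and needs $m_0+1$. It is therefore won exactly when at least $d_j$
members of $E_j$ are bribed.
\end{proofs}

\begin{example}
\label{ex:gate}
Let the eligible voters of an issue form a block $X$ of six voters and
a set $Y$ of three further voters, and let the demand be seven. All of
$X$ together with any one member of $Y$ wins the issue. Conversely, a
winning set contains at least one member of $Y$ and at least four
members of $X$. Up to a factor of two in the cost, this issue thus
expresses the condition ``all of $X$ and at least one of $Y$.''
\end{example}

\subsection{The Reduction}

A first attempt at a reduction from a CSP would introduce a voter for
each variable and symbol, and an issue for each accepted assignment of
each constraint. A satisfying assignment then wins one issue per
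constraint. If the CSP has small value, a cheap bribery can win issues
at only a small fraction of the constraints. However, it may buy many
symbols for a few variables and win a great many issues at each of
those constraints. This can more than compensate for the others.

We prevent this by a second kind of voter. Constraints are bundled
along short walks in an expander, and there is a \emph{walk voter} for
every choice of accepted assignments along a walk. An issue concerns $r$
of the positions on a walk. As in Example~\ref{ex:gate}, it requires
all of the symbols at these positions and at least one walk voter that
agrees with them. For a satisfying assignment, one walk voter serves
every choice of the $r$ positions. If the CSP has small value, then on
almost every walk a walk voter can serve only a fraction $2^{-r}$ of
these choices. The exceptional walks are so rare that we can concede
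all of their issues.

\begin{lemma}
\label{lem:main}
Let $q,\kappa,\ell,r$ be positive integers with
$2^\ell\geq\max\{16,2q+4\}$, and let $\Psi$ be a $q$-CSP with
$|\Sigma|^q\leq2^{\kappa\ell}$. In time polynomial in $|\Psi|$ and
$2^{\kappa^2\ell r}$, one can construct a demand system with $n$ issues
and positive integers $b$ and $O\leq n$ such that:
\begin{enumerate}
\item If $\val(\Psi)=1$, some set of at most $b$ voters wins at least
$O$ issues.
\item If $\val(\Psi)\leq2^{-(3q+2)\ell}$, every set of at most $2^\ell b$
voters wins fewer than $2^{2\ell-r}O$ issues.
\end{enumerate}
\end{lemma}

\begin{proofs}
Let $\Psi$ have $M$ constraints, indexed by $\mathbb{Z}_M$, and let
$\deg(v)\geq1$ be the number of constraints that involve the variable
$v$. Put
\[
K=2^{\kappa\ell},\qquad D=4(\kappa+1)r,\qquad
\gamma=2^{36\kappa\ell},\qquad T=M\gamma^{D-1}.
\]
Each constraint accepts at most $K$ assignments. Since $D\geq2$,
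\begin{equation}
\label{eq:T}
T\geq2^{18\kappa\ell D}\geq2K^D.
\end{equation}

By~(\ref{eq:expander}) with $e=2\kappa\ell$, we obtain a
$\gamma$-regular multigraph $H$ on $\mathbb{Z}_M\times\mathbb{Z}_M$ with
$\lambda(H)\leq2^{-2\ell}$. Each vertex \emph{carries} the constraint
indexed by its first coordinate, so all constraints are carried equally
often. Let $U$ be the set of walks with $D$ vertices, each specified by
its starting vertex and $D-1$ choices of an edge. Then
$|U|=M^2\gamma^{D-1}=MT$. For $u\in U$ and $1\leq i\leq D$, let $C_i(u)$
be the constraint carried by the $i$th vertex of $u$.

\medskip
\noindent\emph{Voters.}
There are two kinds of voters.
\begin{itemize}
\item For each variable $v$ and symbol $s\in\Sigma$, there is a
\emph{block} $X_{v,s}$ of $T\deg(v)$ voters. The blocks are disjoint.
\item For each $u\in U$ and each tuple $\sigma=(\sigma_1,\dots,\sigma_D)$
in which $\sigma_i$ is an assignment accepted by $C_i(u)$, there is one
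\emph{walk voter} $y_{u,\sigma}$.
\end{itemize}

\noindent\emph{Issues.}
There is an issue $j=(u,I,\beta)$ for each $u\in U$, each $r$-element
set $I\subseteq\{1,\dots,D\}$, and each tuple $\beta=(\beta_i)_{i\in I}$
in which $\beta_i$ is an assignment accepted by $C_i(u)$. In neither
$\sigma$ nor $\beta$ do the entries have to agree on shared variables.
Define
\begin{align*}
X(j)&=\bigcup\{X_{v,\beta_i(v)}\mid i\in I,\ v\text{ a variable of }C_i(u)\},\\
Y(j)&=\{y_{u,\sigma}\mid \sigma_i=\beta_i\text{ for all }i\in I\},
\end{align*}
and set
\[
E_j=X(j)\cup Y(j),\qquad d_j=|X(j)|+1.
\]
Every constraint accepts some assignment, so $1\leq|Y(j)|\leq K^D$. In
particular, $d_j\leq|E_j|$. Finally, let
\[
b=(q+1)|U|,\qquad O=|U|\binom{D}{r}.
\]
Each pair $(u,I)$ has at least one issue, so $O\leq n$. There are at
most $q|\Sigma||U|+K^D|U|$ voters and at most $2^DK^r|U|$ issues. Both
numbers are at most $M^2\,2^{\Oh(\kappa^2\ell r)}$, which gives the
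running time.

\medskip
\noindent\emph{Proof of the first property.}
Let $f$ satisfy all constraints. Choose the block $X_{v,f(v)}$ for each
variable $v$. For each walk $u$, choose the walk voter $y_{u,\sigma}$ in
which every $\sigma_i$ is the restriction of $f$ to the variables of
$C_i(u)$. The number of chosen voters is
\[
T\sum_v\deg(v)+|U|\leq TqM+|U|=b.
\]
For each pair $(u,I)$, consider the issue $j=(u,I,\beta)$ in which
$\beta$ consists of restrictions of $f$. We have chosen all of $X(j)$
and a member of $Y(j)$, so $j$ is won. This gives $O$ different issues.

\medskip
\noindent\emph{Proof of the second property.}
Suppose that $\val(\Psi)\leq2^{-(3q+2)\ell}$ and $|S|\leq2^\ell b$. For
each variable $v$, define the list
\[
A_v=\{s\in\Sigma\mid S\text{ contains at least half of }X_{v,s}\}.
\]
Call a constraint \emph{supported} if it accepts an assignment that
gives each of its variables $v$ a symbol from $A_v$. We proceed in four
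steps.

\medskip
\noindent\emph{Step 1: What winning an issue requires.}
If $S$ wins $j=(u,I,\beta)$, then
\[
|S\cap Y(j)|\geq|X(j)\setminus S|+1.
\]
Hence $S$ contains a member of $Y(j)$. Moreover,
$|X(j)\setminus S|<K^D\leq T/2$ by~(\ref{eq:T}). Every block has at
least $T$ voters, so $S$ contains at least half of every block in
$X(j)$. Thus, for each $i\in I$, the assignment $\beta_i$ shows that
$C_i(u)$ is supported.

\medskip
\noindent\emph{Step 2: Few constraints are supported.}
For a constraint $C$, let $\|C\|$ be the sum of $|A_v|$ over its
variables. Each symbol in $A_v$ accounts for at least $T\deg(v)/2$
members of $S$, so
\[
\sum_C\|C\|=\sum_v\deg(v)|A_v|\leq\frac{2|S|}{T}\leq2(q+1)2^\ell M.
\]
The fraction of constraints with $\|C\|>2^{3\ell}$ is therefore at most
$2(q+1)2^{-2\ell}$.

Now assign to each variable $v$, independently, a uniformly random
symbol from $A_v$, or a fixed symbol if $A_v$ is empty. A supported
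constraint with $\|C\|\leq2^{3\ell}$ is satisfied with probability at
least $2^{-3q\ell}$. Such constraints thus form a fraction of at most
$2^{3q\ell}\val(\Psi)\leq2^{-2\ell}$ of all constraints. Altogether, the
fraction $\mu$ of supported constraints is at most $(2q+3)2^{-2\ell}$,
and
\begin{equation}
\label{eq:mu}
\mu+\lambda(H)\leq(2q+4)2^{-2\ell}\leq2^{-\ell}.
\end{equation}

\medskip
\noindent\emph{Step 3: Rich walks.}
Call $u\in U$ \emph{rich} if $C_i(u)$ is supported for at least $D/2$
positions $i$, and \emph{poor} otherwise. The vertices of $H$ that
carry a supported constraint have density $\mu$. Apply
Lemma~\ref{lem:walk} and~(\ref{eq:mu}) to each of the at most $2^D$ sets
of $D/2$ positions. Since $\ell\geq4$, the fraction of rich walks is at
most
\[
2^D\,2^{-\ell D/2}\leq2^{-\ell D/4}=K^{-r}2^{-\ell r}.
\]
Each walk has at most $\binom Dr K^r$ issues. Hence the rich walks have
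at most $2^{-\ell r}O\leq2^{-r}O$ issues in total.

\medskip
\noindent\emph{Step 4: Poor walks.}
Let $j=(u,I,\beta)$ be an issue won by $S$, where $u$ is poor. By
Step~1, we can choose $y_{u,\sigma}\in S\cap Y(j)$. The pair
$(y_{u,\sigma},I)$ determines $j$, because $\beta=(\sigma_i)_{i\in I}$.
Also by Step~1, $I$ consists of positions of $u$ with supported
constraints, and there are fewer than $D/2$ of those. So each walk voter
in $S$ is chosen for at most $\binom{D/2}{r}\leq2^{-r}\binom Dr$ issues.
The number of issues won on poor walks is thus at most
\[
|S|\,2^{-r}\binom Dr\leq2^\ell(q+1)\,2^{-r}O.
\]

By Steps~3 and~4, $S$ wins at most
$\bigl(2^\ell(q+1)+1\bigr)2^{-r}O<2^{2\ell-r}O$ issues.
\end{proofs}

\subsection{Budget Minimization Is Hard to Approximate}

The instances of Lemma~\ref{lem:main} have polynomial size as long as
$\kappa$ is constant and $\ell r$ is logarithmic. Making $\ell$ and $r$
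comparable gives our main result.

\begin{theorem}
\label{thm:min}
There is a constant $c>0$ such that, with $g=2^{c\sqrt{\log(mn)}}$, it
is $\np$-hard to distinguish the following cases for a plain instance
with two polynomially bounded prices, a budget $B$, and an objective
$O\leq n$:
\begin{enumerate}
\item Some bribery of cost at most $B$ wins at least $O$ issues.
\item Every bribery of cost at most $gB$ wins fewer than $O/g$ issues.
\end{enumerate}
In particular, for $\textsc{Y}\in\{\textsc{SM},\textsc{AM}\}$, \minlob{}
cannot be approximated in polynomial time within
$2^{c\sqrt{\log(mn)}}$ unless $\p=\np$.
\end{theorem}

\begin{proofs}
Apply Theorem~\ref{thm:dfkrs} to a formula of sufficiently large size
$\nu$, and let
\[
\ell=\left\lfloor\frac{\sqrt{\log\nu}}{3q+2}\right\rfloor,\qquad
r=3\ell,\qquad \kappa=2aq(3q+2).
\]
Then $2^\ell\geq\max\{16,2q+4\}$ and $\sqrt{\log\nu}\leq2(3q+2)\ell$.
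The latter gives $|\Sigma|^q\leq2^{\kappa\ell}$. If the formula is
unsatisfiable, then
$\val(\Psi)\leq2^{-\sqrt{\log\nu}}\leq2^{-(3q+2)\ell}$.

Apply Lemma~\ref{lem:main}, and then Lemma~\ref{lem:pad} with
$z=2^\ell b$. Set $B=nb$. As $\kappa$ is constant and
$\ell r\leq\log\nu$, the reduction takes polynomial time, and the prices
are polynomially bounded. A satisfiable formula leads to the first
case. For an unsatisfiable formula, every bribery of cost at most
$2^\ell B$ wins fewer than $2^{2\ell-r}O=2^{-\ell}O$ issues. Finally,
$\log(mn)=\Oh(\log\nu)=\Oh(\ell^2)$, so $g\leq2^\ell$ for a sufficiently
small constant $c>0$.

A $g$-approximation for \minlob{} returns a bribery of cost at most $gB$
in the first case. In the second case, no feasible bribery is that
cheap.
\end{proofs}

Omitting Lemma~\ref{lem:pad} from this proof gives the following.

\begin{corollary}
For some constant $c>0$, \psmc{} with $m$ sets of unit cost and $n$
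elements is $\np$-hard to approximate within $2^{c\sqrt{\log(mn)}}$.
\end{corollary}

In the language of circuits, this is a lower bound for finding a
satisfying assignment with the fewest ones in a monotone circuit of
depth two whose gates are unweighted threshold gates.

We can also keep $\ell$ constant and make $r$ logarithmic.

\begin{theorem}
\label{thm:over}
For every constant $g\geq1$ there is an $\varepsilon>0$ such that it is
$\np$-hard to distinguish the following cases for a plain instance with
two prices, a budget $B$, and an objective $O\leq n$:
\begin{enumerate}
\item Some bribery of cost at most $B$ wins at least $O$ issues.
\item Every bribery of cost at most $gB$ wins fewer than
$O/(mn)^{\varepsilon}$ issues.
\end{enumerate}
\end{theorem}

\begin{proofs}
Let $q=2$ and $\ell=\max\{4,\lceil\log g\rceil\}$. Take a $2$-CSP of
size $\nu$ from Theorem~\ref{thm:raz} with $\delta=2^{-8\ell}$. Choose a
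constant $\kappa$ with $|\Sigma|^2\leq2^{\kappa\ell}$, and let
$r=2\ell+\lceil\log\nu\rceil$. Apply Lemmas~\ref{lem:main}
and~\ref{lem:pad} as before, with $z=2^\ell b$ and $B=nb$. The reduction
takes polynomial time, so $mn\leq\nu^{1/\varepsilon}$ for some
$\varepsilon>0$ depending only on $g$. A CSP of value $1$ leads to the
first case. For a CSP of value at most $\delta$, every bribery of cost
at most $gB\leq2^\ell B$ wins fewer than
$2^{2\ell-r}O\leq O/\nu\leq O/(mn)^\varepsilon$ issues.
\end{proofs}

\subsection{Unit Prices}

The second price in Theorem~\ref{thm:min} cannot be avoided unless
$\p=\np$. The reason is a halving argument of the kind that Bredereck
et al.~\cite{BCHKNSW} use for winning all issues.

\begin{proposition}
\label{prop:unit}
On plain instances in which all voters have the same price, \minlob{}
can be approximated in polynomial time within $\lfloor\log n\rfloor+1$.
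\end{proposition}

\begin{proofs}
Let $d_j\geq0$ be the number of further ``yes'' votes that issue $j$
needs. Target $O$ issues with the smallest values $d_j$, and let $d$ be
the largest of these values. Every feasible bribery contains at least
$d$ voters.

We proceed in $d$ rounds. At the start of a round, let $J$ be the set of
targeted issues not yet won. On each issue in $J$, at least half of all
voters currently vote ``no.'' Hence some voter votes ``no'' on at least
half of $J$. Bribe this voter, remove those issues from $J$, and repeat
until $J$ is empty. A round bribes at most $\lfloor\log n\rfloor+1$
voters and gains at least one vote on each targeted issue not yet won.
After $d$ rounds, all targeted issues are won.
\end{proofs}

\section{Maximizing the Weight Won}
\label{sec:max}

\subsection{A Simple Approximation}

\begin{proposition}
\label{prop:n}
For $\textsc{Y}\in\{\textsc{SM},\textsc{AM}\}$, \maxlob{} can be
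approximated in polynomial time within a factor of $n$.
\end{proposition}

\begin{proofs}
Minimizing $\sum_i x_i$ subject to winning one given issue is a
microbribery problem. It is solvable in polynomial time under both
criteria \cite[Section~4.1]{BEFGMR}. Among the issues that can be won
individually within the budget, win a heaviest one. An optimal bribery
wins at most $n$ issues, none of them heavier. If there is no such
issue, the optimum is zero.
\end{proofs}

\subsection{Weight Maximization Is Hard to Approximate}

To encode independent sets, we would like an issue to reward bribing
certain voters, to penalize bribing their neighbors, and to ignore
everyone else. With a strict budget, a penalty is available: money
spent on a voter who already votes ``yes'' is wasted. To obtain the
neutral behavior as well, we replace voters by large groups, in which
all, none, or half of the members vote ``no.'' The halves used by
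different issues are pairwise independent. A bribery can then exploit
the particular choice of halves for only a few issues.

\begin{lemma}
\label{lem:max}
Fix a positive integer $h$. Given a graph $G$ on $\nu\geq2$ vertices,
one can construct in polynomial time a plain instance with unit prices,
$n\leq\nu^h$ issues, and $m\leq2^{15}\nu^{h+4}$ voters, together with a
budget, such that the largest number $\mathrm{opt}$ of issues that can
be won satisfies
\[
\alpha(G)^h\leq\mathrm{opt}\leq\alpha(G)^h+512\nu^3.
\]
\end{lemma}

\begin{proofs}
Let $V$ be the vertex set of $G$. The issues are the tuples $j\in V^h$
whose set of entries $I_j$ is independent. Entries may repeat, so
$\nu\leq n\leq\nu^h$. Let $\Gamma_j$ be the set of vertices with a
neighbor in $I_j$. It is disjoint from $I_j$.

\medskip
\noindent\emph{Groups.}
Let $Q$ be the power of two with $8(\nu+1)\leq Q<16(\nu+1)$. We use one
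group of voters for each vertex and $Q\nu$ \emph{filler groups}, hence
$R=(Q+1)\nu$ groups in total. For each issue $j$, choose a set $Z_j$ of
exactly $Q(\nu+|\Gamma_j|)/2-1$ filler groups. This number is an integer
between $0$ and $Q\nu$. The fraction of group $w$ that votes ``no'' on
$j$ will be
\[
\theta_{w,j}=
\begin{cases}
1&\text{if }w\in I_j,\\
0&\text{if }w\in\Gamma_j,\\
\frac12+\frac1Q&\text{if }w\in Z_j,\\
\frac12&\text{otherwise.}
\end{cases}
\]
By the choice of $|Z_j|$,
\begin{equation}
\label{eq:tau}
\tau_j:=\sum_w\theta_{w,j}-\frac R2
=\frac{|I_j|-|\Gamma_j|}{2}+\frac{|Z_j|}{Q}
=\frac{\nu+|I_j|}{2}-\frac1Q.
\end{equation}

\medskip
\noindent\emph{Voters.}
Let $s$ be the least integer with $Q^s\geq n$. Each group is a copy of
$\mathbb{F}_Q\times\mathbb{F}_Q^s$ and thus has $L=Q^{s+1}\leq Q^2n$
voters. Since $Q+1\leq32\nu$, we have $m=RL\leq2^{15}\nu^{h+4}$.

Assign distinct vectors $a_j\in\mathbb{F}_Q^s$ to the issues, and put
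$\varphi_j(x_0,x)=x_0+\langle a_j,x\rangle$. Any two of these linear
forms are linearly independent. On a uniformly random $(x_0,x)$, their
values are therefore uniform and pairwise independent. Fix sets
$F_{w,j}\subseteq\mathbb{F}_Q$ of size $Q\theta_{w,j}$. Voter $(x_0,x)$
of group $w$ votes ``no'' on $j$ exactly if
$\varphi_j(x_0,x)\in F_{w,j}$.

All prices are $1$ and the budget is $n\nu L$, so at most $\nu L$ voters
can be bribed. By~(\ref{eq:tau}), we have $|N_j|=m/2+L\tau_j$. So
(\ref{eq:win}) becomes
\begin{equation}
\label{eq:maxwin}
S\text{ wins issue }j\quad\Longleftrightarrow\quad|S\cap N_j|>L\tau_j.
\end{equation}

\medskip
\noindent\emph{The lower bound on $\mathrm{opt}$.}
Let $J$ be a largest independent set. Bribe the groups of the vertices
in $J$ and any $\nu-|J|$ filler groups. If $j\in J^h$, then none of
these $\nu$ groups belongs to $\Gamma_j$. So each has
$\theta_{w,j}\geq1/2$, and $|I_j|$ of them have $\theta_{w,j}=1$. Hence
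$|S\cap N_j|\geq L(\nu+|I_j|)/2>L\tau_j$. All $\alpha(G)^h$ issues in
$J^h$ are won.

\medskip
\noindent\emph{The upper bound on $\mathrm{opt}$.}
Let $|S|\leq\nu L$. Let $S_w$ be the part of $S$ in group $w$, and put
$z_w=|S_w|/L$. Then $0\leq z_w\leq1$ and $\sum_wz_w\leq\nu$.

On group $w$, let $f_{w,j}$ be the indicator function of voting ``no''
on $j$, minus $\theta_{w,j}$. For fixed $w$, these functions are
pairwise orthogonal by pairwise independence, and
$\|f_{w,j}\|^2=L\theta_{w,j}(1-\theta_{w,j})\leq L/4$. Bessel's
inequality gives
\[
\sum_j\langle\mathbf{1}_{S_w},f_{w,j}\rangle^2\leq\frac L4\,|S_w|.
\]
Define the deviation
\[
\Delta_j=|S\cap N_j|-L\sum_w\theta_{w,j}z_w
=\sum_w\langle\mathbf{1}_{S_w},f_{w,j}\rangle.
\]
By the Cauchy--Schwarz inequality over the $R$ groups,
\[
\sum_j\Delta_j^2\leq R\cdot\frac L4\,|S|\leq\frac{R\nu L^2}{4}.
\]
Thus at most $16R\nu\leq512\nu^3$ issues have $\Delta_j>L/8$.

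Now let $j$ be an issue won by $S$ with $\Delta_j\leq L/8$. By
(\ref{eq:tau}) and~(\ref{eq:maxwin}),
\[
\frac{\nu+|I_j|}{2}-\frac1Q
<\sum_w\theta_{w,j}z_w+\frac18
\leq\frac\nu2+\frac12\sum_{w\in I_j}z_w-\frac12\sum_{w\in\Gamma_j}z_w
+\frac\nu Q+\frac18.
\]
Rearranging yields
\[
\sum_{w\in I_j}(1-z_w)+\sum_{w\in\Gamma_j}z_w
<\frac{2(\nu+1)}{Q}+\frac14\leq\frac12.
\]
All terms on the left are nonnegative. Consequently, $I_j$ is contained
in
\[
J_S=\{v\in V\mid z_v>1/2\text{ and }z_w<1/2
\text{ for every neighbor }w\text{ of }v\}.
\]
The set $J_S$ is independent and does not depend on $j$. So there are
at most $|J_S|^h\leq\alpha(G)^h$ such issues.
\end{proofs}

\begin{theorem}
\label{thm:max}
For $\textsc{Y}\in\{\textsc{SM},\textsc{AM}\}$ and every
$0<\varepsilon<1$, \maxlob{} is $\np$-hard to approximate within
$(m+n)^{1-\varepsilon}$, even on plain instances with unit prices.
\end{theorem}

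\begin{proofs}
Let $\eta=\varepsilon/4$ and $h=\lceil5/\eta\rceil$. Apply
Lemma~\ref{lem:max} to a graph from Theorem~\ref{thm:is}, where we may
assume $\nu\geq2^{16}$. Then $m+n\leq\nu^{h+5}\leq\nu^{(1+\eta)h}$.

If $\alpha(G)\geq\nu^{1-\eta}$, then $\mathrm{opt}\geq\nu^{(1-\eta)h}$.
If $\alpha(G)\leq\nu^\eta$, then
$\mathrm{opt}\leq\nu^{\eta h}+512\nu^3\leq2\nu^{\eta h}$. The ratio of
these bounds is
\[
\tfrac12\,\nu^{(1-2\eta)h}>\nu^{(1-3\eta)h}
\geq\nu^{(1+\eta)(1-4\eta)h}\geq(m+n)^{1-\varepsilon}.
\]
An approximation within the stated factor would thus distinguish the
two cases.
\end{proofs}

\section{Conclusions}

Under voter bribery, the freedom to choose which issues to win makes
lobbying much harder to approximate. Unless $\p=\np$, the minimum budget
has no polylogarithmic approximation, and for weight maximization the
trivial factor $n$ cannot be improved to $n^{1-\varepsilon}$. Neither
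result needs uncertain voters or unequal weights.

We do not claim that the factor in Theorem~\ref{thm:min} is optimal. The
square root arises because our instances have size exponential in
$\ell r$, while a gap of $2^\ell$ in the budget requires $r$ to be at
least of order $\ell$. A PCP with smaller error would not by itself
remove this restriction. It remains open whether budget minimization is
$\np$-hard to approximate within a polynomial factor. Our reduction also
uses large demands, so it leaves open the case in which every issue is
only a bounded number of votes short of a majority.

\end{document}
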